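# Identifying Cooperative Game Abstractions Using Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

How many team sizes must we observe to learn every interaction among at most $k$ teammates? Yan, Kroer and Peysakhovich showed that, with $n$ agents, any $k$ sizes between $k$ and $n-1$ are enough. Their proof combines block elimination with two double inductions. We prove the full theorem by averaging over the teams that contain a fixed group and counting the roots of a polynomial in one variable. The proof needs no matrices, no induction and no multivariate degree bound. It also gives explicit formulas for recovering the model from data.

## 1 Introduction

Imagine that we have watched every possible lineup of a few fixed sizes, and that we want to predict how the other lineups would perform. If agents interact only in groups of at most $k$, performance is described by a $k$th order cooperative game abstraction (CGA). The identification theorem of Yan, Kroer and Peysakhovich [15, Theorem 1] says that any $k$ team sizes in $[k,n-1]$ determine such a model.

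Their proof treats this as a question about the rank of a block matrix, which creates two obstacles.

1. Each observation mixes interactions of all orders, so the orders must be separated by elimination.
2. The blocks that remain are set-inclusion matrices, and their rank requires a proof of its own.

Both obstacles disappear if we solve for team values instead of interaction weights. Start with a group and let the other agents join in random order. The expected performance is a polynomial of degree at most $k$ in the team size. The data supply $k$ of its values, so only one more is needed.

**Our Contribution:** We turn this observation into a short, self-contained proof of the identification theorem, for all $n$, all $k$ and all admissible sizes (Appendix A.1). We add three supplements, none of which that proof uses: (i) recovery formulas, (ii) a proof of necessity for every order, and (iii) a short proof of the worst-case $\ell_2$ bound of [15] on Shapley Value error.

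## 2 Related Work

The theorem is known, and the averaging device is classical. What we offer is the observation that this device alone proves the theorem.

**Identification by Rank Computation:** Seshadri, Peysakhovich and Ugander [11] identify a second order choice model from choice sets of two sizes. For CGAs of any order, [15] eliminates blocks and then establishes their rank by two double inductions. That rank statement is a theorem of Gottlieb [3] and Kantor [8]. Quoting it would shorten the argument, but one would still have to perform the elimination and check that the pivot blocks are multiplied by nonzero scalars. We use neither step, and we recover the rank statement as a consequence.

**Polynomials Vanishing on Layers:** The theorem also follows from Bernasconi and Egidi's computation of the Hilbert functions of symmetric subsets of the cube [2]. The shortest earlier route we know uses Venkitesh's Closure Builder Lemma [14, Lemma 3.3]. It states that a polynomial of degree at most $k$ vanishing on $k+1$ layers also vanishes on every layer above them all or below them all. Applying it upward and then downward gives the theorem.

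This is the closest work to ours: our proof makes the same two deductions, and the simplification lies in how they are justified. The standard polynomial-method argument multiplies by an auxiliary polynomial that isolates one vertex of the cube, and then contradicts the Alon–Füredi degree bound [1]. The opposite direction follows by reflecting the cube (see [12, Section 3] for this pattern). We dispense with the auxiliary polynomial, the degree bound and the reflection. Both deductions are read off the two endpoints of one average.

**Symmetrization:** Minsky and Papert [9] observed that the layer averages of a low-degree polynomial form a low-degree polynomial in one variable. Our identity (3) is their observation applied to the teams containing a fixed group, and we derive it in full. Srinivasan and Venkitesh [12] also reduce vanishing questions to symmetric polynomials, in positive characteristic.

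**Shapley Values from Few Sizes:** Hu and Wang [6] compute Shapley Values of low-order games from average marginal contributions at the smallest and largest sizes. Uribarri and Matakos [13] do so by interpolating a polynomial obtained from Owen's multilinear extension [10]. Our formulas instead recover the whole game, from any admissible sizes.

## 3 Cooperative Game Theory Preliminaries

**Definition 1.** A *cooperative game* on the agents $A=\{1,\dots,n\}$ is a function $v:2^A\to\mathbb R$. Subsets of $A$ are called *teams*.

**Definition 2.** The *Shapley Value* of $v$ is the vector $\varphi(v)$ with entries

$$\varphi_i(v)=\sum_{S\subseteq A\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\,\bigl(v(S\cup\{i\})-v(S)\bigr).$$

Equivalently, $\varphi_i(v)$ is the expected marginal contribution of $i$ when the agents arrive in uniformly random order. These contributions telescope, so $\sum_i\varphi_i(v)=v(A)-v(\emptyset)$.

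## 4 Cooperative Game Abstractions

### 4.1 Motivation

Fix an order $k$ with $1\le k\le n$.

**Definition 3** ([15])**.** A *$k$th order CGA* is a game of the form

$$v(C)=\sum_{S\subseteq C,\ 1\le |S|\le k}\omega_S \tag{1}$$

with real weights $\omega_S$. We write $\mathcal H$ for the vector space of these games.

These are also called $k$-additive games [4], and the weights are their Harsanyi dividends [5].

Two features of the model supply the missing value mentioned in the introduction. First, $v(\emptyset)=0$. When we grow a team from nothing we therefore know $k+1$ values of its polynomial, and we learn $v(A)$. Second, every growing team ends at $A$. Thus $v(A)$ is the missing value for every other starting group.

### 4.2 Learning a CGA

A dataset $\mathcal D_P$ consists of pairs $(C,v^*(C))$ generated by some $v^*\in\mathcal H$.

**Definition 4** ([15])**.** The dataset *identifies* $v^*$ if no other $\hat v\in\mathcal H$ minimizes the squared error $\sum_{(C,v^*(C))\in\mathcal D_P}(\hat v(C)-v^*(C))^2$.

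Since $v^*$ has error zero, the minimizers are exactly the members of $\mathcal H$ that agree with the data.

**Theorem 1** (Sufficiency for Identification [15])**.** *Let $s_1,\dots,s_k$ be distinct integers in $[k,n-1]$. A dataset containing every team of these sizes identifies $v^*$ and its weights.*

The proof is constructive. Write $\mu_B(s)$ for the average of $v^*$ over the teams of size $s$ that contain $B$. For $|B|\le k$, the numbers $\mu_B(s_1),\dots,\mu_B(s_k)$ are averages of observed performances.

**Corollary 1** (Explicit Recovery)**.** *In the setting of Theorem 1, put $s_0=0$ and $s_{k+1}=n$. Then*

$$v^*(A)=\sum_{j=1}^{k}\mu_\emptyset(s_j)\prod_{\substack{0\le l\le k\\ l\ne j}}\frac{n-s_l}{s_j-s_l}.$$

*For $|B|\le k$ we have $\mu_B(s_{k+1})=v^*(A)$ and*

$$v^*(B)=\sum_{j=1}^{k+1}\mu_B(s_j)\prod_{\substack{1\le l\le k+1\\ l\ne j}}\frac{|B|-s_l}{s_j-s_l}.$$

*The weights of $v^*$ are $\omega^*_S=\sum_{B\subseteq S}(-1)^{|S\setminus B|}v^*(B)$.*

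For example, with $n=4$, $k=2$ and observed sizes $2$ and $3$,

$$v^*(A)=\tfrac83\mu_\emptyset(3)-2\mu_\emptyset(2),\qquad v^*(\{i\})=3\mu_{\{i\}}(2)-3\mu_{\{i\}}(3)+v^*(A).$$

Polynomials in the team size also explain why $k$ sizes are needed. Theorem 2 of [15] demonstrates failure by an example with $k=2$. In fact, failure always occurs.

**Theorem 2** (Necessity for Identification)**.** *A dataset whose teams have fewer than $k$ distinct sizes never identifies $v^*$.*

## 5 Approximate Shapley Values

When a game is only estimated, its error passes into the Shapley Value. The following bound is proved in [15, Theorem 3] by computing the spectrum of a Gram matrix. Appendix A.2 obtains it from the Cauchy–Schwarz inequality.

**Theorem 3** ([15])**.** *Any two games $v,\hat v$ on $n$ agents satisfy*

$$\|\varphi(v)-\varphi(\hat v)\|_2^2\le\frac2n\,\|v-\hat v\|_2^2. \tag{2}$$

## 6 Conclusion

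Identifying a CGA is a problem of interpolation in one variable, and each hypothesis of Theorem 1 has a visible role. The $k$ sizes give $k$ interpolation points. The bound $s_j\ge k$ makes these points available to every group of at most $k$ agents. The bound $s_j\le n-1$ makes the full team an additional point.

## 7 Broader Impact

The identification results assume exact observations and a correctly specified order. The recovery formulas extrapolate and can amplify noise, so they need a separate error analysis before being used to reward real team members.

## A Appendix to "Identifying Cooperative Game Abstractions Using Averages"

### A.1 Identification Theorem Proofs

We regard $\binom xr=x(x-1)\cdots(x-r+1)/r!$ as a polynomial of degree $r$ in $x$.

**Theorem 1** (Sufficiency for Identification)**.** *Let $s_1,\dots,s_k$ be distinct integers in $[k,n-1]$. A dataset containing every team of these sizes identifies $v^*$ and its weights.*

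*Proof.* Subtract the weights of two models that agree with the data. This gives a CGA $f$, with weights $\omega_S$, that vanishes on all teams of sizes $s_1,\dots,s_k$. We show that every $\omega_S$ is zero.

Let $B$ be a team of size $b\le k$. For integers $t$ with $b\le t\le n$, let $p_B(t)$ be the average of $f$ over the teams of size $t$ that contain $B$. Such a team consists of $B$ and $t-b$ of the other $n-b$ agents. The fraction of them containing $r$ specified agents outside $B$ is therefore $\binom{t-b}{r}\big/\binom{n-b}{r}$. Averaging (1) gives

$$p_B(t)=\sum_{1\le|S|\le k}\omega_S\,\binom{t-b}{|S\setminus B|}\Big/\binom{n-b}{|S\setminus B|}, \tag{3}$$

a polynomial in $t$ of degree at most $k$. From its definition as an average, and since $b\le k\le s_j$,

$$p_B(b)=f(B),\qquad p_B(s_1)=\dots=p_B(s_k)=0,\qquad p_B(n)=f(A).$$

Because $f(\emptyset)=0$, the polynomial $p_\emptyset$ has the $k+1$ distinct roots $0,s_1,\dots,s_k$. It is therefore zero, and $f(A)=0$.

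Now every $p_B$ has the $k+1$ distinct roots $s_1,\dots,s_k,n$. It too is zero, so $f(B)=0$ whenever $|B|\le k$.

If some weight were nonzero, a smallest $B$ with $\omega_B\neq0$ would have $f(B)=\omega_B\ne0$ by (1), a contradiction. ∎

**Remark:** The rank statement used in [15] now follows. Let $k\le t\le n-k$, and suppose that $f(C)=\sum_{S\subseteq C,\,|S|=k}\omega_S$ vanishes on all teams of size $t$. For $|C|\ge t$,

$$\binom{|C|-k}{t-k}f(C)=\sum_{D\subseteq C,\ |D|=t}f(D)=0.$$

So $f$ vanishes at the $k$ sizes $t,\dots,t+k-1\in[k,n-1]$, and Theorem 1 gives $\omega=0$. Hence the inclusion matrix of $t$-sets against $k$-sets has full column rank.

*Proof of Corollary 1.* Identity (3), applied to $v^*$, shows that $\mu_B$ is a polynomial of degree at most $k$. It satisfies $\mu_B(|B|)=v^*(B)$ and $\mu_B(n)=v^*(A)$. The first formula is Lagrange interpolation of $\mu_\emptyset$ at $s_0,\dots,s_k$, using $\mu_\emptyset(0)=0$. The second is Lagrange interpolation of $\mu_B$ at $s_1,\dots,s_{k+1}$. The third is inclusion–exclusion applied to (1). ∎

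**Theorem 2** (Necessity for Identification)**.** *A dataset whose teams have fewer than $k$ distinct sizes never identifies $v^*$.*

*Proof.* Let the sizes be $s_1,\dots,s_m$ with $m<k$, and put $q(t)=t\prod_{j=1}^m(t-s_j)$. Since $\deg q\le k$ and $q(0)=0$, we can write $q(t)=\sum_{r=1}^k c_r\binom tr$. Thus $g(C)=q(|C|)$ is the CGA with weights $\omega_S=c_{|S|}$. It vanishes on the data. It is nonzero because $m<n$ leaves some size in $[1,n]$ unobserved. Hence $v^*+g$ is a second minimizer. ∎

### A.2 Shapley Noise Bound Theorem Proof

**Theorem 3.** *Any two games $v,\hat v$ on $n$ agents satisfy $\|\varphi(v)-\varphi(\hat v)\|_2^2\le\frac2n\|v-\hat v\|_2^2$.*

*Proof.* Put $f=v-\hat v$ and $x=\varphi(f)=\varphi(v)-\varphi(\hat v)$. We use the standard formula for a difference of Shapley Values (see, for example, [7]), which we rederive.

Say that a team *separates* $i$ and $j$ if it contains exactly one of them. By Definition 2, only such teams contribute to $x_i-x_j$. For a separating team $C$ of size $c$, the coefficient of $f(C)$ is $\pm a_c$, where

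$$a_c=\frac{(c-1)!\,(n-c)!+c!\,(n-c-1)!}{n!}=\frac{1}{(n-1)\binom{n-2}{c-1}}.$$

There are $2\binom{n-2}{c-1}$ separating teams of each size $c\in[1,n-1]$, so the absolute values of the coefficients sum to $2$. By Cauchy–Schwarz,

$$(x_i-x_j)^2\le 2\sum_{C\text{ separates }i,j}a_{|C|}\,f(C)^2 .$$

A team of size $c\in[1,n-1]$ separates $c(n-c)$ unordered pairs, and $c(n-c)\,a_c=n/\binom nc\le1$. Therefore

$$
\begin{aligned}
n\|x\|_2^2&=\Bigl(\sum_i x_i\Bigr)^2+\sum_{i<j}(x_i-x_j)^2\\
&\le\bigl(f(A)-f(\emptyset)\bigr)^2+2\sum_{C\ne\emptyset,A}f(C)^2\\
&\le 2\|f\|_2^2 .
\end{aligned}
$$

Dividing by $n$ gives (2). ∎
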